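# On Margin Bounds by Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the margin bound of Biggs and Guedj (2022) for linear prediction in a Hilbert space. It covers the soft- and hard-margin forms, with their explicit constants, uniformly over predictors and margins. The argument is one induction on the sample size, and its only geometric input is that a perceptron update decreases a squared distance. No PAC-Bayesian theorem, Gaussian measure, symmetrisation or covering number is needed. Changing the distance gives the corresponding bound for boosting.

## 1 INTRODUCTION

Margin bounds explain why a linear classifier that separates most of its training data by a wide gap will generalise, whatever the dimension. The most useful versions interpolate between a slow rate, when many examples fall inside the margin, and a fast rate, when few do. Grønlund et al. (2020) proved such a bound by random projection and rounding. Biggs and Guedj (2022) recovered it with small explicit constants, by the simplest earlier proof we know. They perturb the predictor with Gaussian noise, apply PAC-Bayesian theorems to the result, and use the margin to remove the noise.

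How much of this machinery does the bound need? For one fixed classifier, a bound of the right shape follows from Chernoff's method, which multiplies together one factor of mean at most one per example. We show that the same computation works with a supremum over *all* linear predictors inside the expectation, provided each predictor is discounted by its squared distance to a centre. The key is to let that centre move during the induction.

**Contributions and structure.** We take the main theorem of Biggs and Guedj (2022) to be their linear prediction bound (their Theorem 3), the result for which they stress simplicity of proof. Section 2 proves our only lemma. Section 3 deduces that theorem in full, and then its $L_1/L_\infty$ counterpart. Appendix A checks measurability and Appendix B compares the available proofs. Our route bypasses their abstract derandomisation result (their Theorem 1). For completeness, Appendix C proves that result too, by a pared-down version of the standard argument.

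**Notation.** A sample of $m$ examples $(x_i,y_i)$ is drawn i.i.d. from a distribution $\mathcal D$. The labels are $\pm1$, and the inputs lie in a real Hilbert space with $\|x\|\le R$. As usual, their law is taken to be Borel and carried by a separable subspace. For a weight vector $w$ and $\gamma>0$, write
$$L(w)=\mathbb P\{y\langle w,x\rangle\le0\},\qquad \hat L_\gamma(w)=\frac1m\,\bigl|\{i:y_i\langle w,x_i\rangle<\gamma\}\bigr|.$$
The signed examples $z_i=y_ix_i/R$ lie in the unit ball, and $z$ denotes a further independent copy. Thus $L(w)=\mathbb P\{\langle w,z\rangle\le0\}$, which is unchanged by positive scaling of $w$. Logarithms are natural and $t_+=\max(t,0)$.

## 2 A MOMENT BOUND WITH A MOVING CENTRE

**Technical overview.** Rescale a predictor to a vector $u$ for which the required margin is $2$. We compare $u$ with a fixed centre $v$, thresholded halfway, at $1$. Chernoff's factor for $v$ can underestimate the factor for $u$ in two ways: $v$ may count a training error that $u$ does not, or it may miss test errors of $u$. Either way, the offending example gives a perceptron update that lowers $\|u-v\|^2$ by at least one. Under the weight $m^{-\|u-v\|^2}$, these cases therefore cost only $O(1/m)$ per example, and a constant overall.

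**Related work.** The closest idea is that of Zhang (2002), who used mistake bounds (Novikoff, 1962) to bound covering numbers of linear classes. When unrolled, our recursion sums over the rounds in which a perceptron might update, much like the experts of Ben-David et al. (2009). Online algorithms also serve as proof devices for generalisation in Lugosi and Neu (2023). Bounding an exponential moment by induction on coordinates is familiar from Talagrand (1995). We have not found the lemma below, or this proof of the margin bound, in earlier work.

Fix $\beta\in[0,1]$ and define
$$h(a,b)=e^{\beta a}(1-\beta b)\quad\text{for }a,b\in[0,1],\qquad \ell(u,z)=\mathbf 1\{\langle u,z\rangle<2\}.$$

**Lemma 1.** *For every vector $v$ and every $0\le n\le m$, the random variable*
$$W_n(v)=\sup_u\; m^{-\|u-v\|^2}\prod_{i=1}^n h\bigl(L(u),\ell(u,z_i)\bigr)$$
*satisfies $\mathbb E\,W_n(v)\le(1+2e\beta/m)^n$.*

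*Proof.* We induct on $n$, for all $v$ at once, starting from $W_0=1$. Fix $v$, and put $\xi(z)=\mathbf 1\{\langle v,z\rangle\le1\}$ and $c=\mathbb E\,\xi(z)$. Then
$$\mathbb E\,h(c,\xi(z_n))=e^{\beta c}(1-\beta c)\le1.\tag{1}$$
On the unit square, $0\le\partial_ah\le e\beta$ and $-e\beta\le\partial_bh\le0$. Hence, for every $u$,
$$\begin{aligned}
h\bigl(L(u),\ell(u,z_n)\bigr)
&\le h(c,\xi(z_n))+e\beta\bigl[(\xi(z_n)-\ell(u,z_n))_++(L(u)-c)_+\bigr]\\
&\le h(c,\xi(z_n))+e\beta\bigl[\mathbf 1\{\langle u-v,z_n\rangle\ge1\}+\mathbb E_z\mathbf 1\{\langle u-v,-z\rangle\ge1\}\bigr].
\end{aligned}\tag{2}$$
For the second line, $\xi(z_n)>\ell(u,z_n)$ means that $\langle v,z_n\rangle\le1$ and $\langle u,z_n\rangle\ge2$, while $L(u)-c\le\mathbb P\{\langle u,z\rangle\le0,\ \langle v,z\rangle>1\}$.

If $\|s\|\le1$ and $\langle u-v,s\rangle\ge1$, expanding the square gives $\|u-v-s\|^2\le\|u-v\|^2-1$. So for all $s$ in the unit ball,
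$$m^{-\|u-v\|^2}\,\mathbf 1\{\langle u-v,s\rangle\ge1\}\le\frac1m\;m^{-\|u-(v+s)\|^2}.\tag{3}$$

Multiply (2) by $m^{-\|u-v\|^2}\prod_{i<n}h(L(u),\ell(u,z_i))\ge0$, apply (3) with $s=z_n$ and $s=-z$, and take the supremum over $u$:
$$W_n(v)\le h(c,\xi(z_n))\,W_{n-1}(v)+\frac{e\beta}{m}\Bigl[W_{n-1}(v+z_n)+\mathbb E_zW_{n-1}(v-z)\Bigr].$$
The function $W_{n-1}$ depends only on $z_1,\dots,z_{n-1}$. Average over these first, applying the induction hypothesis at each of the three centres. Then average over $z_n$ using (1). ∎

## 3 LINEAR PREDICTION BOUND

**$L_2$-normed linear predictors.** Bounds for this class go back to Bartlett and Shawe-Taylor (1998), and the PAC-Bayesian approach to Langford and Shawe-Taylor (2003) and McAllester (2003). Given Lemma 1, it only remains to choose $\beta$. The best choice depends on the sample, so we average over the choices, as in the method of mixtures (Robbins, 1970).

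**Theorem 1** (Biggs and Guedj, 2022, Theorem 3). *Let $m\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $w$ with $\|w\|\le1$ and every $\gamma>0$ satisfy ("soft-margin")*
$$L(w)\le\hat L_\gamma(w)+\sqrt{\frac{\hat L_\gamma(w)\,\Delta}{m}}+\frac{\Delta+\sqrt\Delta+2}{m},\tag{4}$$
*where $\Delta=2\log(2/\delta)+9(R/\gamma)^2\log m$. On the same event, whenever $\hat L_\gamma(w)=0$, and in particular at the largest such $\gamma$ ("hard-margin"),*
$$L(w)\le\frac{8(R/\gamma)^2\log m+\log(1/\delta)}{m}.\tag{5}$$

*Proof.* We may assume $\gamma\le R$, since otherwise $\hat L_\gamma(w)=1$. We may also assume $m\ge7$, since otherwise $8\log m>m$ and both bounds exceed one.

For $\lambda\in[0,\infty]$ take $\beta=1-e^{-\lambda}$ and set $Z_\lambda=e^{-2e\beta}W_m(0)$. Lemma 1 gives $\mathbb EZ_\lambda\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$Z_\infty\le\frac6\delta\qquad\text{and}\qquad\int_0^1Z_\lambda\,d\lambda\le\frac{6}{5\delta}.\tag{6}$$
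Given $w$ and $\gamma$, write
$$p=L(w)-\frac{2e}{m},\qquad q=\hat L_\gamma(w),\qquad A=4(R/\gamma)^2\log m.$$
The vector $u=2Rw/\gamma$ has $L(u)=L(w)$, $\sum_i\ell(u,z_i)=mq$ and $\|u\|^2\log m\le A$. Therefore, with $\infty\cdot0=0$,
$$\log Z_\lambda\ge m\bigl[(1-e^{-\lambda})p-\lambda q\bigr]-A.\tag{7}$$

*Hard margin.* For $q=0$ and $\lambda=\infty$, (6) and (7) give
$$mL(w)\le A+2e+\log6+\log(1/\delta).$$
Since $2e+\log6<4\log7\le A$, this proves (5).

*Soft margin.* We show that $p\le q+\sqrt{q\Delta/m}+\Delta/m$. This gives (4), because $\Delta\ge9\log7>16$ implies $2e<\sqrt\Delta+2$. We may assume $p>q$. Put $\lambda_\star=(p-q)/p\in(0,1]$. From $1-e^{-\lambda}\ge\lambda-\lambda^2/2$ we get
$$(1-e^{-\lambda})p-\lambda q\ \ge\ \frac{(p-q)^2}{2p}-\frac p2(\lambda-\lambda_\star)^2.$$
On a subinterval of $[0,1]$ of length $1/\sqrt m$ containing $\lambda_\star$, the subtracted term is at most $1/(2m)$. Restrict the integral in (6) to that subinterval, and use (7) and $\frac65e^{1/2}<2$:
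$$\frac{m(p-q)^2}{2p}\le A+\log\frac{2\sqrt m}{\delta}\le\frac\Delta2.$$
This rearranges to $(p-q)(p-q-\Delta/m)\le q\Delta/m$, so $p-q\le\Delta/m+\sqrt{q\Delta/m}$. ∎

**Remark.** The condition $m\ge2$ is implicit in the original, whose proof needs $1/m\le1/2$. For $m=1$, (4) is trivial and (5) is false. Indeed, with $x=1$ and uniform labels, $w=y_1$ has margin $1$ and error $1/2$, which exceeds $\log(1/\delta)$ for $\delta$ near $1$.

**$L_1/L_\infty$-normed linear predictors.** The geometry entered Lemma 1 only through (3). Exchanging the perceptron for a multiplicative update (Littlestone, 1988) gives Theorem 8 of Biggs and Guedj (2022), with $18$ in place of $19$.

**Theorem 2.** *Let the inputs lie in $\mathbb R^K$ with $\|x\|_\infty\le R$. Fix $\gamma>0$, $m\ge8$ and $\delta\in(0,1)$. With probability at least $1-\delta$, (4) holds for all $\|w\|_1\le1$, with $\Delta=2\log(2/\delta)+18(R/\gamma)^2\log(2K)\log m$.*

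*Proof.* Assume $R=1$ and $\gamma\le1$, and now put $z=y(x,-x)\in[-1,1]^{2K}$. Each $w$ is represented by a probability vector $u$ with $\langle u,z\rangle=y\langle w,x\rangle$. In Lemma 1, let $u$ and $v$ be probability vectors, with $v$ strictly positive, and make three replacements:

- the thresholds $2$ and $1$ become $\gamma$ and $\gamma/2$;
- $\|u-v\|^2$ becomes $d(u,v)=8\gamma^{-2}\sum_ju_j\log(u_j/v_j)\ge0$;
- $v+s$ becomes the probability vector $v^s$ with $v^s_j\propto v_je^{\gamma s_j/2}$.

For $\|s\|_\infty\le1$, Hoeffding's lemma gives $\log\sum_jv_je^{\gamma s_j/2}\le\frac\gamma2\langle v,s\rangle+\frac{\gamma^2}8$. Hence $\langle u-v,s\rangle\ge\gamma/2$ implies $d(u,v^s)\le d(u,v)-1$, and the induction goes through unchanged.

At the uniform centre, $d(u,v)\le8\gamma^{-2}\log(2K)$. So (7) holds with $A=8\gamma^{-2}\log(2K)\log m$. We still have $A+\log(2\sqrt m/\delta)\le\Delta/2$ and $\Delta>16$, so the soft-margin argument applies. ∎

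## 4 CONCLUSION

We have derived the soft- and hard-margin bounds for linear prediction, with their explicit constants and on a single event, from one induction. The weight $m^{-\|u-v\|^2}$ does the work of a prior, and moving its centre does the work of adding and removing noise. Uniformity in the margin needs no further argument, since changing the margin only rescales $u$. We have not treated the neural network bounds of Biggs and Guedj (2022), for which this method would need a substitute for the perceptron update.

## A MEASURABILITY

By projecting onto a closed separable subspace carrying the inputs, we may assume the Hilbert space is separable. Choose a countable set $U$ such that $\{(u,L(u)):u\in U\}$ is dense in the graph of $L$.

Given any $u$ and $t>1$, take $u_k\in U$ with $u_k\to tu$ and $L(u_k)\to L(tu)=L(u)$. For large $k$ we have $\ell(u_k,z_i)\le\ell(u,z_i)$ for all $i\le n$. Letting $k\to\infty$ and then $t\downarrow1$ shows that the supremum defining $W_n(v)$ can be taken over $U$. So $W_n(v)$ is jointly measurable in $\beta$, $v$ and the sample, and Tonelli's theorem justifies each exchange of integrals.

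In Theorem 2, $W_n$ is a supremum of a Borel function over a simplex. It is therefore universally measurable, which also suffices.

## B COMPARISON TO EXISTING PROOFS

**The PAC-Bayesian proof.** The following table lists what Biggs and Guedj (2022) use to reach Theorem 1.

| Task | Their proof | This proof |
|---|---|---|
| Uniformity over predictors | Gaussian prior and posterior, their KL divergence, change of measure | Induction in Lemma 1 |
| Use of the margin | Coupling lemma, sub-Gaussian lemma | Inequalities (2) and (3) |
| Soft margin | Theorem of Langford and Seeger (2001), moment bound of Maurer (2004), a lower bound on binary KL | Completing a square |
| Hard margin | Theorem of Catoni (2007), variational formula of Germain et al. (2009), a second lower bound on binary KL | Setting $\beta=1$ |

In infinite dimensions their isotropic Gaussians must also be read as Gaussian processes. The only probabilistic inequality we use for Theorem 1 is Markov's.

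**Other routes.** The covering numbers of Zhang (2002) can be combined with the relative deviation bounds of Cortes et al. (2020). This requires symmetrisation, a binomial inequality and a union bound over margins, and it gives larger constants. Larsen and Schalburg (2025) refine the method of Grønlund et al. (2020) to obtain optimal logarithmic factors, with unspecified constants and a much longer proof. Hanneke and Kontorovich (2026) remove the $\log m$ factor for the particular predictor returned by the hard-margin SVM. We do not claim either of these sharper rates.

## C THE ABSTRACT DERANDOMISATION BOUND

Nothing above depends on this appendix. The statement concerns an arbitrary prior, so we keep the usual change of measure and the margin comparison of Biggs and Guedj (2022). There are two shortcuts. One explicit choice of $\beta$ replaces their variational formula and KL estimate, and a total variation estimate gives the moment bound of Maurer (2004) without Stirling's formula.

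Here $z=(x,y)$, and $M(f,z)$ is the binary or multi-class margin of a predictor $f$. Both $L_\gamma$ and $\hat L_\gamma$ now count the event $M\le\gamma$, as in their Lemma 1. We put $L=L_0$ and extend these errors to distributions over predictors by averaging.

Fix a prior $P_0$, $\gamma>0$ and $\epsilon\in[0,\frac12]$. Call $P$ a *proxy* for $Q$ if, for each choice of sign,
$$\inf_\pi\sup_z\ \pi\bigl\{\pm(M(f,z)-M(g,z))>\gamma/2\bigr\}\le\epsilon,$$
where $\pi$ ranges over couplings of $f\sim P$ and $g\sim Q$. Let $\kappa(Q)$ be the infimum of $\mathrm{KL}(P,P_0)$ over proxies. Let $\mathrm{kl}(q:p)$ be the binary KL divergence when $p\ge q$, and zero otherwise. On $[0,1]^2$ it is jointly convex, non-increasing in $q$ and non-decreasing in $p$.

**Theorem 3** (Biggs and Guedj, 2022, Theorem 1). *Each of the following holds with probability at least $1-\delta$, simultaneously for all $Q$:*
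$$\mathrm{kl}\bigl(\hat L_\gamma(Q)+\epsilon:L(Q)-\epsilon\bigr)\le\frac{\kappa(Q)+\log(2\sqrt m/\delta)}{m},$$
$$L(Q)\le\frac{\kappa(Q)+\log(1/\delta)}{m}+4\epsilon\log\frac1\epsilon\qquad\text{if }\hat L_\gamma(Q)=0.$$

*Proof.* It suffices to prove the bounds with $\mathrm{KL}(P,P_0)$ in place of $\kappa(Q)$, for all proxies $P$. Put $p_f=L_{\gamma/2}(f)$ and $q_f=\hat L_{\gamma/2}(f)$, with $P$-averages $p$ and $q$.

If $M(g,z)\le0$ and $M(f,z)>\gamma/2$, then $M(f,z)-M(g,z)>\gamma/2$. If $M(f,z)\le\gamma/2$ and $M(g,z)>\gamma$, then $M(g,z)-M(f,z)>\gamma/2$. Averaging these implications gives
$$p\ge L(Q)-\epsilon,\qquad q\le\hat L_\gamma(Q)+\epsilon.\tag{8}$$
Suppose $X_f\ge0$ is a function of the sample with $\mathbb EX_f\le C$ for each $f$. By Jensen's and Markov's inequalities, with probability at least $1-\delta$, all $P$ satisfy
$$\mathbb E_{f\sim P}\log X_f\le\mathrm{KL}(P,P_0)+\log\mathbb E_{f\sim P_0}X_f\le\mathrm{KL}(P,P_0)+\log(C/\delta).\tag{9}$$

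For the second bound, take $\beta=1-\epsilon$ and $X_f=\prod_ih\bigl(p_f,\mathbf 1\{M(f,z_i)\le\gamma/2\}\bigr)$, so that $C=1$ as in (1). By (8) and $2\le3\log(1/\epsilon)$,
$$\frac1m\mathbb E_P\log X_f=(1-\epsilon)p-q\log\frac1\epsilon\ge L(Q)-2\epsilon-\epsilon\log\frac1\epsilon\ge L(Q)-4\epsilon\log\frac1\epsilon,$$
with $0\cdot\infty=0$. Now apply (9).

For the first bound, take $X_f=\exp(m\,\mathrm{kl}(q_f:p_f))$. By convexity, (8) and (9), it is enough to show $\mathbb EX_f\le2\sqrt m$. Let $b_k(r)=\binom mkr^k(1-r)^{m-k}$. The contribution of the event $q_f=k/m$ to $\mathbb EX_f$ is at most $\max_rb_k(r)$, and
$$2\max_rb_k(r)\le b_k(0)+b_k(1)+\int_0^1|b_k'(r)|\,dr.$$
By Cauchy–Schwarz,
$$\sum_k|b_k'(r)|=\frac{\sum_kb_k(r)\,|k-mr|}{r(1-r)}\le\sqrt{\frac m{r(1-r)}}.$$
Integrating gives $\sum_k\max_rb_k(r)\le1+\frac\pi2\sqrt m$, which is at most $2\sqrt m$ for $m\ge6$. For $m=1,\dots,5$ the sum equals $2,\frac52,\frac{26}9,\frac{103}{32},\frac{2194}{625}$ respectively, again at most $2\sqrt m$. ∎
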